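# The Regret of Finding Where an Efficacy Plateau Begins

Claude

*Autonomous unpublished manuscript*

## Abstract

For a molecularly targeted agent, a dose-finding trial should recommend the lowest safe dose at which efficacy stops increasing. That dose can be recognized only by treating some patients below it. We determine how much efficacy must be lost in this way, in the model of Shen et al. (2020). Let $q^*$ be the plateau efficacy, $\Delta_j$ the shortfall of the dose $j$ steps below the optimal one, and $\phi(h)=h/\mathrm{kl}(q^*-h,q^*)$. For a small error probability $\varepsilon$, the loss is
$$\phi(\Delta_1)\log\frac1\varepsilon+\sum_{j\ge1}\frac{\phi(\Delta_j)}{j}.$$
Every under-dose thus contributes its Lai–Robbins constant, divided by its distance from the optimum. For every gap profile we prove a finite-sample lower bound of this form, in the worst case over curves whose gaps are at least as large. We then construct a design that attains it with leading constant one. For polynomially small $\varepsilon$, the design needs no knowledge of the curve. Its sample size is polylogarithmic in the number of doses, and its expected number of unsafe allocations is bounded.

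## 1 Introduction

An adaptive dose-finding trial serves two groups of patients: its participants, who should receive effective doses, and future patients, who depend on its recommendation. For molecularly targeted agents, efficacy often rises and then levels off, and the dose to recommend is the first one on the plateau (Zang et al., 2014; Riviere et al., 2018). The highest safe dose gives participants the best safe efficacy, but it reveals nothing about where the plateau begins.

Shen et al. (2020) study both goals with their SEEDA-Plateau design. For $n$ patients and $K$ doses, they state a recommendation error of order $n^{-c}$ and a regret of $c\log(n)/\Delta_1$, plus further terms, one of which grows faster than $K^2$. The leading term involves only the dose just below the optimum. They give no lower bound. This leaves open how small the coefficient can be, and whether the other doses need to cost anything.

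In this paper we answer both questions. The neighbor's coefficient can be lowered to $c\,\phi(\Delta_1)\le c/(2\Delta_1)$. Our main result is that the remaining doses cost a *harmonic* sum of their Lai–Robbins constants, with the same leading constant in the lower and upper bounds. Depending on the shape of the curve, this sum ranges from a constant multiple of $\phi(\Delta_1)$ to $\phi(\Delta_1)\log K$. Table 1 lists the closest earlier results.

**Table 1: Closest earlier results.**

| Study | Target | Cost | Guarantee |
|---|---|---|---|
| Shen et al. (2020) | start of plateau | regret | upper bound, polynomial in $K$ |
| Yang et al. (2026) | unique best of unordered arms | regret | sharp on a fixed instance as $\varepsilon\to0$ |
| Cheshire et al. (2021) | crossing of a known level | samples | up to constants, smallest gap only |
| Gretta and Price (2023) | crossing of a known level | samples | sharp $\log K$ term, one known margin |
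| This paper | start of plateau | regret | sharp jointly in $\varepsilon$, $K$ and all gaps |

## 2 Model and problem formulation

### 2.1 The dose-finding model

There are $K\ge2$ doses $d_1<\dots<d_K$. Patient $t$ receives dose $I(t)$, chosen from past data and possibly at random. Given this dose, the efficacy outcome $X_t\sim\mathrm{Ber}(q_{I(t)})$ and the toxicity outcome $Y_t\sim\mathrm{Ber}(p_{I(t)}(a^*))$ are independent of each other and of the past. Here
$$p_k(a)=\Big(\frac{\tanh d_k+1}{2}\Big)^a,$$
and $a^*>0$ is unknown. For a given threshold $\theta\in(0,1)$, the first $M\ge1$ doses have toxicity below $\theta$ and are *safe*. The others have toxicity above $\theta$.

The unknown efficacy curve satisfies $q_1\le\dots\le q_K$. This is the increase-then-plateau assumption of Shen et al., whose plateau may have any length. We assume that $q^*=q_M$ lies in $(0,1)$, and write $\sigma^2=q^*(1-q^*)$. The optimal dose and the gaps below it are
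$$k^*=\min\{k:q_k=q^*\},\qquad \Delta_j=q^*-q_{k^*-j}\quad(1\le j<k^*).$$

### 2.2 Problem formulation

After $n$ patients, the design recommends a dose $\hat k$. For $\varepsilon\in(0,1/2]$, the problem is to
$$\text{minimize}\quad R(n)=\mathbb E\sum_{t=1}^n(q^*-q_{I(t)})_+\qquad\text{subject to}\quad \mathbb P[\hat k\ne k^*]\le\varepsilon. \tag{1}$$
The positive part gives no credit for the extra efficacy of an unsafe dose. Thus $R(n)$ is at least the regret of Shen et al., and the two agree when $q_K=q^*$.

A *profile* is a sequence $0<g_1\le\dots\le g_J\le q^*$. Let $\mathrm{kl}$ be the Bernoulli divergence, with natural logarithms, and define
$$\phi(h)=\frac{h}{\mathrm{kl}(q^*-h,q^*)},\qquad \Phi_\varepsilon(g)=\phi(g_1)\log\frac1\varepsilon+\sum_{j=1}^{J}\frac{\phi(g_j)}{j}.$$
The function $\phi$ is non-increasing. It measures the regret paid per unit of evidence that a dose lies below the plateau. When $k^*=1$, we set $\Phi_\varepsilon(\Delta)=0$ and $\Delta_1=q^*$.

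Fix $a^*$, $q^*$ and a profile $g$ with $1\le J<M$. The curves that are at least as well separated as $g$ form the class
$$\mathcal Q(g)=\{q:\ q_{J+1}=\dots=q_K=q^*,\ \ \Delta_j\ge g_j\text{ for all }j<k^*\}.$$
On this class, $\Phi_\varepsilon(\Delta)\le\Phi_\varepsilon(g)$. Let $R^*_\varepsilon(g)$ be the infimum of $\sup_{\mathcal Q(g)}R(n)$ over designs that satisfy the constraint in (1) throughout $\mathcal Q(g)$. These designs may know $a^*$, $q^*$ and $g$.

## 3 The harmonic lower bound

All proofs appear in the supplementary material.

**Theorem 1.** *For every $n$, every profile $g$ and every $\varepsilon\le1/2$,*
$$R^*_\varepsilon(g)\ \ge\ (1-\varepsilon)\,\Phi_\varepsilon(g)-3\phi(g_1).$$

Gap-dependent regret bounds normally improve when gaps widen or suboptimal arms are removed. Theorem 1 limits every guarantee of that kind, at every profile.

Translates of a single curve would not prove the theorem, because a design could locate a large, distant jump cheaply and deduce $k^*$ from it. We use a dyadic family in which the curve outside a block of doses carries no information about the position of $k^*$ inside the block. Each halving of the uncertainty must then be paid for at doses near $k^*$. This produces the weights $1/j$.

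The same family gives a bound on the sample size.

**Corollary 1.** *Write $\mathrm{kl}_j=\mathrm{kl}(q^*-g_j,q^*)$. If a design has error at most $\varepsilon$ on $\mathcal Q(g)$, then*
$$n\ge(1-\varepsilon)\Big(\frac{\log(1/\varepsilon)}{\mathrm{kl}_1}+\sum_{j=1}^J\frac1{j\,\mathrm{kl}_j}\Big)-\frac3{\mathrm{kl}_1}.$$

In particular, no design can have small error uniformly over all efficacy gaps. The gap-free error bound in Theorem 4 of Shen et al. therefore needs a condition linking $n$ and $\Delta_1$.

## 4 The Guarded Descent algorithm

### 4.1 Algorithm description

The design first estimates the highest safe dose by $\hat M$ and computes a lower confidence bound $u$ for $q^*$. It then searches downward through a randomly shifted tree. Its inputs include $\varepsilon$, an accuracy $\eta>0$, and a rough guess $\gamma\in[1/n,1]$ of $\Delta_1$. The default $\gamma=1$ uses no prior knowledge. Set
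$$n_1=\lfloor n/3\rfloor,\qquad \Lambda=\log\frac{Kn}{\varepsilon},\qquad B=\lceil e^{1/\eta}\rceil,$$
$$L=\lceil\log_BK\rceil,\qquad T=\lceil12B\Lambda\rceil,\qquad m=\lfloor n_1/T\rfloor.$$

**The tree.** Draw $U$ uniformly from $\{0,\dots,B^L-1\}$. For $0\le\ell\le L$, the cells of level $\ell$ are the sets $\{x+1,\dots,x+B^\ell\}$, with $x\equiv U\pmod{B^\ell}$, that meet $\{1,\dots,\hat M\}$. We call $x$ the *guard* of the cell. The cells form a tree under inclusion once a root is placed above level $L$. Every node has at most $B$ children.

**The test.** The search enters a cell after seeing evidence that its guard lies below the plateau. For $s\in\mathbb Z$, put
$$\gamma_s=\gamma(1+\eta)^s,\qquad v_s=(u-\gamma_s)_+,\qquad \lambda_s(1)=\frac{v_s}{u},\qquad \lambda_s(0)=\frac{1-v_s}{1-u}.$$
Given a distribution $\pi$ on $\mathbb Z$, the procedure $\mathrm{Test}(x,b,\pi)$ assigns dose $x$ to new patients. From their efficacy outcomes $\xi_1,\xi_2,\dots$ it computes
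$$W_t=\sum_s\pi(s)\prod_{i\le t}\lambda_s(\xi_i).$$
It *passes* at the first $t\le m$ with $W_t\ge e^b$. Otherwise it *fails* at $t=m$. At its stopping time $\tau$ it returns the distribution
$$w(s)=\frac{\pi(s)\prod_{i\le\tau}\lambda_s(\xi_i)}{W_\tau}.$$

The thresholds are $b_0=\log(4B/\varepsilon)$ at the leaves and $b_\ell=\log(2B)$ for $\ell\ge1$. Let $\mu$ be the distribution on $\mathbb Z$ proportional to $(1+|s|)^{-2}$, let $\delta_0$ be the point mass at zero, and let $*$ denote convolution.

> **Algorithm 1: Guarded Descent**
>
> 1. Define $a_k$ by $p_k(a_k)=\theta$. For the first $n_1$ patients, use $I(1)=1$ and $I(t+1)=\hat M_t$, where
> $$\hat M_t=\max\big(\{1\}\cup\{k:Z_k(t)\le0\}\big),\qquad Z_k(t)=\sum_{i\le t}\big(Y_i-p_{I(i)}(a_k)\big).$$
> 2. Give $\hat M=\hat M_{n_1}$ to the next $n_1$ patients. Let $u$ be their mean efficacy minus $\sqrt{\Lambda/n_1}$.
> 3. Run $\mathrm{Visit}(\text{root},\delta_0)$. If $u\le0$, or if more than $T$ tests are called for, set $\hat k=\hat M$ instead.
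> 4. Give $\hat k$ to the remaining patients, and recommend it.
>
> $\mathrm{Visit}(\text{node},w)$ treats the children of the node from highest to lowest. For a child of level $\ell$ with guard $x$:
>
> - If $x\le0$, the child passes without a test, and $w'=\delta_0$. Otherwise run $\mathrm{Test}(x,b_\ell,\tfrac12\mu+\tfrac12w*\mu)$, and let $w'$ be the returned distribution.
> - If the child passes and is a leaf $\{k\}$, end the whole search with $\hat k=k$.
> - If the child passes and is not a leaf, run $\mathrm{Visit}(\text{child},w')$.

A mistaken pass leads into a cell that lies entirely on the plateau, so exploring it causes no regret. The internal thresholds therefore need only make such detours die out. Handing $w$ down the tree avoids learning the size of the gap afresh at every level.

### 4.2 Performance analysis

Let $\Gamma_k=\min_i|p_i(a^*)-p_i(a_k)|$. Put $\Gamma=\min\{\Gamma_{k^*},\Gamma_{k^+}\}$, where $k^+$ is the lowest dose with efficacy above $q^*$. If there is no such dose, put $\Gamma=\Gamma_{k^*}$. Except in Theorem 3, this subsection assumes
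$$\eta\le\frac{\sigma^2}2,\qquad n\ge C_0\Big(\frac{B\Lambda^2}{\Delta_1^2}+\frac{\Lambda}{\Gamma^2}\Big), \tag{2}$$
where $C_0$ is a sufficiently large absolute constant. The letter $C$ denotes constants that depend only on $q^*$.

#### 4.2.1 Cumulative efficacy

We begin with the first two steps of the algorithm. Define
$$G=\{q_{\hat M}=q^*,\ \ q^*-\eta\Delta_1\le u\le q^*\}.$$

**Lemma 1.** *For $1\le t\le n_1$, with or without (2),*
$$\mathbb P[\hat M_t<k]\le e^{-2t\Gamma_k^2}\quad(k\le M),\qquad \mathbb P[\hat M_t\ge k]\le e^{-2t\Gamma_k^2}\quad(k>M).$$
*Under (2), $\mathbb P[G^c]\le4e^{-2\Lambda}$.*

The next lemma bounds the two error probabilities of one test, and its cost.

**Lemma 2.** *On $G$, condition on the history before a call $\mathrm{Test}(x,b,\pi)$ made by the search.*

*(a) If $x\ge k^*$, the test passes with probability at most $e^{-b}$.*

*(b) If $x<k^*$, it fails with probability at most $e^{-2\Lambda}$. Moreover, with $h=q^*-q_x$ and $s(h)=\max\{s:\gamma_s<(1-\eta)h\}$,*
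$$\Big(1-\frac{\eta}{\sigma^2}\Big)\,h\,\mathbb E\tau\le\phi(h)\Big(b+\log\frac1{1-q^*}+\mathbb E\log\frac{w(s(h))}{\pi(s(h))}\Big).$$

Call a cell *true* if it contains $k^*$, and *high* if it lies entirely above $k^*$.

**Lemma 3.** *Consider the search without its cap of $T$ tests, conditionally on $G$. It outputs a dose above $k^*$ with probability at most $\varepsilon/2$. Outside an event $E$ of probability at most $10Ke^{-2\Lambda}$, it examines only true and high cells and ends within $T$ tests.*

These lemmas yield the upper bound.

**Theorem 2.** *Guarded Descent satisfies*
$$R(n)\le(1+C\eta)\,\Phi_\varepsilon(\Delta)+\frac{C}{\Delta_1}\Big(\frac1\eta+\log\Big(1+\Big|\log\frac{\gamma}{\Delta_1}\Big|\Big)\Big)+\frac1{2\Gamma^2}.$$

Neither $n$ nor $K$ appears in the remainder. A poor guess $\gamma$ costs only an iterated logarithm, of the kind familiar from one-sided sequential testing (Farrell, 1964).

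#### 4.2.2 Safety constraint violation

Guarded Descent meets both safety criteria considered by Shen et al.

**Theorem 3.** *Let $n\ge3$ and $\kappa=\theta-p_M(a^*)$. Then*
$$\mathbb E\,\#\{t\le n:I(t)>M\}\le\frac2{\Gamma_{M+1}^2},\qquad \mathbb P\Big[\frac1n\sum_{t\le n}Y_t>\theta\Big]\le ne^{-2\kappa n\Gamma_{M+1}^2/5}+e^{-\kappa^2n}.$$
*When $M=K$, the terms containing $\Gamma_{M+1}$ are read as zero.*

#### 4.2.3 Recommendation accuracy

The design also satisfies the constraint in (1).

**Corollary 2.** *Guarded Descent satisfies $\mathbb P[\hat k\ne k^*]\le\varepsilon$.*

## 5 The optimal regret

The lower and upper bounds agree asymptotically, whichever of the two terms of $\Phi_\varepsilon$ dominates.

**Theorem 4.** *Fix $q^*$. Let $n$, $K$, $\varepsilon$, $g$ and the toxicity curve vary so that $\Gamma_{J+1}$ stays bounded away from zero, $ng_1^2/\Lambda^2\to\infty$, and $\Phi_\varepsilon(g)/\phi(g_1)\to\infty$. Then*
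$$R^*_\varepsilon(g)=(1+o(1))(1-\varepsilon)\,\Phi_\varepsilon(g).$$

The last hypothesis holds whenever $\varepsilon\to0$. At the error level used by Shen et al., one tuning is optimal for all profiles at once.

**Corollary 3.** *Fix $c>0$, and run Guarded Descent with $\varepsilon=n^{-c}$, $\gamma=1$ and $\eta=1/\log\log n$. Consider instances with $q^*$ fixed, $k^*\ge2$, $\Gamma$ bounded away from zero, and $n\Delta_1^2/\Lambda^3\to\infty$. The error is at most $n^{-c}$ for large $n$, and*
$$R(n)\le(1+o(1))\Big(c\,\phi(\Delta_1)\log n+\sum_{j<k^*}\frac{\phi(\Delta_j)}j\Big).$$
*On a fixed instance, $R(n)/\log n\to c\,\phi(\Delta_1)$. No design with error $O(n^{-c})$ on every instance has a smaller limit inferior.*

In the main scenario of Shen et al., $q^*=0.6$ and $\Delta_1=0.25$. Their coefficient is $4c$, and the optimal one is about $1.97c$. With their six doses the harmonic term is small. It matters on fine grids, where it depends strongly on the shape of the curve, as Table 2 shows.

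**Table 2: The harmonic term when $J=K-1$ and all gaps are at most $q^*$.**

| Shape | Profile | $\sum_j\phi(g_j)/j$ |
|---|---|---|
| Linear ramp | $g_j=jh$ | at most $\pi^2/(12h)$ |
| Logarithmic ramp | $g_j=h(1+\log j)$ | $\Theta(h^{-1}\log\log K)$ |
| One jump | $g_j=h$ | $\phi(h)(\log K+O(1))$ |
| Two jumps | $h$ for $j\le K^\alpha$, then $h'>h$ | $(\alpha\phi(h)+(1-\alpha)\phi(h'))\log K+O(\phi(h))$ |

When $K$ is a power of $n$, the last two rows change the coefficient of $\log n$. In the last row that coefficient depends on doses far from $k^*$, so the neighbor alone does not determine it.

## 6 Related works

Bandit designs for plateau efficacy are studied by Aziz et al. (2021) and by Shen et al. (2020), who build on the unimodal algorithm of Combes and Proutiere (2014). Degenne et al. (2019) combine regret with identification. Yang et al. (2026) find the exact regret needed to identify a unique best arm on a fixed unstructured instance. The first term of $\Phi_\varepsilon$ is the analogue of their bound, and its necessity follows from the usual argument of Lai and Robbins (1985). The contributions here are the harmonic term, its additivity with the first term, and a design that attains both without knowing the gaps.

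Noisy binary search and monotone thresholding locate the crossing of a known level and charge equally for every sample (Karp and Kleinberg, 2007; Garivier et al., 2017; Cheshire et al., 2021; Gretta and Price, 2023). Castro and Nowak (2008) obtain rates under power-law margins, and Graf and Thuot (2026) study sample complexity for piecewise-constant means. Leng and Kempe (2023) allow distance-dependent costs, with noiseless answers. For one jump of known size, our term $\phi(h)\log K$ corresponds to capacity per unit cost (Verdú, 1990) and to the detection delay of Lorden (1971). We know of no earlier sharp result for general profiles.

Several of our tools are borrowed. The averaging form of Fano's inequality follows Gerchinovitz et al. (2020). The test is a mixture test in the style of Robbins (1970), and its reweighting adapts the fixed-share rule of Herbster and Warmuth (1998). Backtracking in a noisy search tree goes back to Feige et al. (1994). Step 1 is a moment version of continual reassessment (O'Quigley et al., 1990), analyzed like a global bandit (Atan et al., 2015). The factor $1-\varepsilon$ in Theorem 4 is attained by occasionally skipping the search, as in Gretta and Price (2023) and the work they cite.

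## 7 Conclusions

Recommending the first dose on a plateau has two costs. One is confirming that its neighbor is less effective. The other is locating it, and equals a harmonic sum over all lower doses. Their total is the optimal regret to leading order, and it can be attained with a bounded expected number of unsafe allocations. We have not determined the smallest trial that attains it. For $\varepsilon=n^{-c}$, polynomially many doses and fixed $\eta$, condition (2) exceeds the necessary sample size in Corollary 1 by a factor of order $\log n$.

# Supplementary Material

## A Preliminaries

The function $h\mapsto\mathrm{kl}(q^*-h,q^*)$ is convex and vanishes at zero, so $\phi$ is non-increasing. Pinsker's inequality and the $\chi^2$ bound give
$$2h^2\le\mathrm{kl}(q^*-h,q^*)\le\frac{h^2}{\sigma^2},\qquad\text{hence}\qquad \frac{\sigma^2}h\le\phi(h)\le\frac1{2h}. \tag{3}$$
For $z\in[0,1]$ and $0<v\le u<1$,
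$$z\log\frac vu+(1-z)\log\frac{1-v}{1-u}=\int_v^u\Big(\frac{1-z}{1-y}-\frac zy\Big)dy. \tag{4}$$
The integrand increases in $y$ and decreases in $z$. Its integral from $z$ to $u$ is $\mathrm{kl}(z,u)$.

Let $N_i$ be the number of patients given dose $i$. For two efficacy curves $q,q'$ with the same $a^*$, and any event $A$ determined by the trial, the chain rule and data processing give (Garivier et al., 2019)
$$\sum_i\mathbb E_q[N_i]\,\mathrm{kl}(q_i,q'_i)\ge\mathrm{kl}\big(\mathbb P_q[A],\mathbb P_{q'}[A]\big). \tag{5}$$
We also use the joint convexity of $\mathrm{kl}$ and the bound
$$\mathrm{kl}(\alpha,\beta)\ge\alpha\log(1/\beta)-\log2. \tag{6}$$

## B Proofs of Theorem 1 and Corollary 1

Fix a design with error at most $\varepsilon$ on $\mathcal Q(g)$.

**The family.** In this section only, let $L=\lfloor\log_2(J+1)\rfloor$. For $1\le\ell\le L$, split $\{1,\dots,2^L\}$ into consecutive blocks of length $2^\ell$, and put $h_\ell=g_{2^\ell-1}$. For $i<k\le2^L$, let $\ell(i,k)$ be the lowest level at which $i$ and $k$ share a block. For $1\le k\le2^L$, define
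$$q^{(k)}_i=\begin{cases}q^*-h_{\ell(i,k)},&i<k,\\ q^*,&i\ge k.\end{cases}$$
This curve is non-decreasing, and its optimal dose is $k$. Since $k-i\le2^{\ell(i,k)}-1$, it belongs to $\mathcal Q(g)$. Write $\mathbb P_k$ and $\mathbb E_k$ for probability and expectation under it, and put
$$D_\ell(k)=\sum_{i<k:\ \ell(i,k)\le\ell}\mathbb E_k[N_i]\,\mathrm{kl}(q^{(k)}_i,q^*),\qquad D_0(k)=0.$$

**Information needed inside a block.** Fix a block of level $\ell$. Its least element $x$ is odd. Let $k$ be one of its $2^{\ell-1}$ even elements. For $i<x$ we have $\ell(i,k)=\ell(i,x)$. Hence $q^{(k)}$ and $q^{(x)}$ differ only at the doses $x\le i<k$, where $q^{(x)}_i=q^*$. By (5),
$$D_\ell(k)\ge\mathrm{kl}\big(\mathbb P_k[\hat k=k],\mathbb P_x[\hat k=k]\big).$$
Each first argument is at least $1-\varepsilon$. The second arguments sum to at most $\varepsilon$ over the even $k$ in the block, because they are probabilities of disjoint errors under $\mathbb P_x$.

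Average within the block using convexity and (6), and then average over blocks. The mean $\bar D_\ell$ of $D_\ell(k)$ over all even $k\le2^L$ satisfies
$$\bar D_\ell\ge(1-\varepsilon)\Big(\log\frac1\varepsilon+(\ell-1)\log2\Big)-\log2. \tag{7}$$

**Summing over levels.** Put $f_\ell=\phi(h_\ell)$ and $f_{L+1}=0$. The regret on $q^{(k)}$ equals
$$\sum_{\ell=1}^Lf_\ell\big(D_\ell(k)-D_{\ell-1}(k)\big)=\sum_{\ell=1}^L(f_\ell-f_{\ell+1})D_\ell(k).$$
The coefficients on the right are nonnegative. By (7), the mean regret over even $k$ is at least
$$(1-\varepsilon)\Big(f_1\log\frac1\varepsilon+\log2\sum_{\ell=2}^Lf_\ell\Big)-f_1\log2.$$
On the range $2^\ell<j\le2^{\ell+1}$, the reciprocals $1/j$ sum to at most $\log2$, and $\phi(g_j)\le f_\ell$ whenever $j\le J$. Since $J<2^{L+1}$, treating $j\le4$ separately gives
$$\sum_{j=1}^J\frac{\phi(g_j)}j\le\frac{25}{12}f_1+\log2\sum_{\ell=2}^Lf_\ell.$$
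Theorem 1 follows from $f_1=\phi(g_1)$ and $25/12+\log2<3$.

For Corollary 1, repeat the summation with the non-increasing function $1/\mathrm{kl}(q^*-h,q^*)$ in place of $\phi(h)$. The quantity bounded is then the mean of $\sum_{i<k}\mathbb E_k[N_i]$, which is at most $n$. ∎

## C Proof of Lemma 1

The numbers $a_k$ increase with $k$, so $Z_k(t)$ increases with $k$.

If $k\le M$, then $\hat M_t<k$ implies $Z_k(t)>0$, and the increments of $Z_k$ have conditional mean at most $-\Gamma_k$. If $k>M$, then $\hat M_t\ge k$ implies $Z_k(t)\le0$, and the conditional means are at least $\Gamma_k$. Given the dose, each increment lies in an interval of length one. The Azuma–Hoeffding inequality gives both bounds.

Applying them at $k^*$ and $k^+$ gives $\mathbb P[q_{\hat M}\ne q^*]\le2e^{-2n_1\Gamma^2}\le2e^{-2\Lambda}$. By Hoeffding's inequality, the mean in step 2 is within $\sqrt{\Lambda/n_1}$ of $q_{\hat M}$, except with probability $2e^{-2\Lambda}$. Finally, (2) and $B\ge\eta^{-2}$ give $2\sqrt{\Lambda/n_1}\le\eta\Delta_1$. ∎

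## D Proof of Lemma 2

On $G$ we have $0<u\le q^*$. Note also that $\eta\le1/8$.

**Part (a).** Guards are smaller than $\hat M$, so $q_x=q^*\ge u$. The mean of $\lambda_s(\xi)$ is a decreasing affine function of $\mathbb E\xi$, and it equals one when $\mathbb E\xi=u$. Thus $W_t$ is a nonnegative supermartingale with $W_0=1$. Ville's maximal inequality bounds the probability that it reaches $e^b$ by $e^{-b}$.

**Part (b): failure probability.** Write $q=q^*-h$. Since $h\ge\Delta_1$, we have $u\ge q^*-\eta h$. Choose $s'$ with $h/4\le\gamma_{s'}\le h/2$, so that $v_{s'}\ge q+h/4$.

Draw all $m$ outcomes in advance. Except with probability $e^{-mh^2/8}$, their mean is at most $q+h/4$. In that case, (4), Pinsker's inequality and $\pi\ge\mu/2$ give
$$\log W_m\ge\log\frac{\mu(s')}2+m\,\mathrm{kl}(v_{s'},u)\ge\log\frac{\mu(s')}2+\frac{mh^2}8.$$
By (2), $B\le n$ and $h\ge1/n$. Hence $1/\eta\le\log n$ and $|s'|\le2\eta^{-1}\log(4n)$. It follows that $b+\log(2/\mu(s'))$ is at most an absolute constant times $\Lambda$.

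Also $m\ge n/(130B\Lambda)$, so $mh^2\ge C_0\Lambda/130$. For large $C_0$, we obtain both $\log W_m\ge b$ and $e^{-mh^2/8}\le e^{-2\Lambda}$.

**Part (b): cost.** Let $s=s(h)$. Then $(1-2\eta)h\le\gamma_s<(1-\eta)h$. Thus $[v_s,u]$ lies in $(q,q^*]$ and omits a set of length at most $2\eta h$ from it. With $z=q$, the integrand in (4) is at most $h/\sigma^2$ on $(q,q^*]$. Using (3),
$$\mathbb E\log\lambda_s(\xi)\ge\mathrm{kl}(q,q^*)-\frac{2\eta h^2}{\sigma^2}\ge\Big(1-\frac\eta{\sigma^2}\Big)\mathrm{kl}(q,q^*).$$
The stopping time $\tau$ is bounded. Wald's identity and the definition of $w$ give
$$\mathbb E\tau\cdot\mathbb E\log\lambda_s(\xi)=\mathbb E\log W_\tau+\mathbb E\log\frac{w(s)}{\pi(s)}.$$
Every likelihood ratio in the mixture is at most $1/(1-q^*)$ per patient, and $W_{\tau-1}<e^b$. Hence $\log W_\tau\le b+\log\frac1{1-q^*}$. Combine the two displays and multiply by $\phi(h)$. ∎

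## E Proof of Lemma 3

Condition on $U$ and on an outcome of steps 1–2 that lies in $G$. There is one true cell at each level. Every high cell has a guard $x\ge k^*$, so Lemma 2(a) applies to it.

**Output above $k^*$.** Each high leaf lies in a unique maximal high cell, whose parent is a true cell or the root. There are at most $B$ maximal high cells of level $\ell$, and each has at most $B^\ell$ leaves.

A given such leaf is output only if all $\ell+1$ tests on the path from its maximal high cell pass. By successive conditioning, this has probability at most $(2B)^{-\ell}\varepsilon/(4B)$. The total is at most
$$\sum_{\ell\ge0}B\cdot B^\ell\,(2B)^{-\ell}\frac{\varepsilon}{4B}=\frac\varepsilon2.$$

**Cells examined.** Some true cell fails its test with probability at most $(L+1)e^{-2\Lambda}\le2Ke^{-2\Lambda}$. Suppose none fails. Children are treated from highest to lowest, so the search stops at the leaf $\{k^*\}$ at the latest. It then examines only true and high cells.

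**Number of tests.** Let $F$ count the high cells that pass during the first $T$ tests. Each test increases $F$ with conditional probability at most $1/(2B)$, so $\mathbb E\,2^F\le e^{T/(2B)}$.

Suppose no true cell fails and at least $T$ tests are run. Each of the first $T$ concerns a child of the root, of a true cell, or of one of these $F$ high cells. Hence $T\le B(L+2+F)$. By Markov's inequality, this has probability at most
$$2^{L+2}\exp\Big(-\big(\log2-\tfrac12\big)\frac TB\Big)\le8Ke^{-2\Lambda}.$$
Adding the last two probabilities gives the bound on $E$. ∎

## F Proofs of Theorem 2 and Corollary 2

The actual search is an initial segment of the uncapped one, and the two agree on $G\setminus E$. By Lemmas 1 and 3,
$$\mathbb P[G^c\cup E]\le14Ke^{-2\Lambda}\le\frac{\varepsilon}{2n}. \tag{8}$$
On $G\setminus E$ the output is at least $k^*$. Together with the first claim of Lemma 3, this proves Corollary 2.

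For Theorem 2, assume $k^*\ge2$, since otherwise $R(n)=0$. By Lemma 1, step 1 costs at most $1+\sum_{t\ge1}e^{-2t\Gamma^2}\le1+1/(2\Gamma^2)$. The event in (8) costs at most one. On $G\setminus E$, the only further regret comes from tests of true cells.

Let $S$ be the regret of those tests in the uncapped search. We bound its mean, first conditioning on $U$ and on an outcome of steps 1–2 in $G$.

**Notation.** Let $k^*-j_\ell$ be the guard of the true cell of level $\ell$. Then $1=j_0\le j_1\le\dots\le j_L$. Let $\ell^*$ be the last level with $j_\ell<k^*$. Higher true cells need no test. For $\ell\le\ell^*$, put
$$h_\ell=\Delta_{j_\ell},\qquad f_\ell=\phi(h_\ell),\qquad s_\ell=s(h_\ell),$$
and put $f_\ell=0$ for $\ell>\ell^*$. The sequence $f_\ell$ is non-increasing.

Let $\chi_\ell$ indicate that the true cell of level $\ell$ is tested. If it is, with input $\pi$ and returned distribution $w$, set $A_\ell=-\log\pi(s_\ell)$ and $A'_\ell=-\log w(s_\ell)$. Otherwise set both to zero. Lemma 2(b) gives
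$$\Big(1-\frac\eta{\sigma^2}\Big)\mathbb ES\le\sum_{\ell\le\ell^*}f_\ell(b_\ell+C)+\mathbb E\sum_{\ell\le\ell^*}\chi_\ell f_\ell(A_\ell-A'_\ell). \tag{9}$$

**The cost of learning the gaps.** Let $\zeta(s)=-\log\mu(s)$. This function is positive, even and subadditive, and $\zeta(s)\le\log3+2\log(1+|s|)$. The two halves of $\pi$ give
$$A_\ell\le\log2+\zeta(s_\ell)$$
and, for $\ell<\ell^*$,
$$A_\ell\le\log2+A'_{\ell+1}+\zeta(s_{\ell+1}-s_\ell).$$
Multiply the first bound by $f_\ell-f_{\ell+1}$ and the second by $f_{\ell+1}$, and add them. We have $A'_\ell\ge0$, and $\chi_\ell\le\chi_{\ell+1}$ for $\ell<\ell^*$. Each resulting term in $A'_{\ell+1}$ is therefore absorbed by the negative term at level $\ell+1$. Consequently
$$\begin{aligned}
\sum_{\ell\le\ell^*}\chi_\ell f_\ell(A_\ell-A'_\ell)
&\le\log2\sum_\ell f_\ell+\sum_{\ell\le\ell^*}(f_\ell-f_{\ell+1})\zeta(s_\ell)+\sum_{\ell<\ell^*}f_{\ell+1}\zeta(s_{\ell+1}-s_\ell)\\
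&\le\log2\sum_\ell f_\ell+f_0\zeta(s_0)+2\sum_{\ell<\ell^*}f_{\ell+1}\zeta(s_{\ell+1}-s_\ell).
\end{aligned}$$
The second line uses summation by parts and subadditivity.

The definition of $s(h)$ gives
$$|s_0|\le3+\frac2\eta\Big|\log\frac\gamma{\Delta_1}\Big|,\qquad 0\le s_{\ell+1}-s_\ell\le1+\frac2\eta\log\frac{h_{\ell+1}}{h_\ell}.$$
Thus $\zeta(s_{\ell+1}-s_\ell)\le4+4\eta^{-1}\log(h_{\ell+1}/h_\ell)$. By (3) and $\log y\le y-1$,
$$\sum_{\ell<\ell^*}f_{\ell+1}\log\frac{h_{\ell+1}}{h_\ell}\le\frac12\sum_{\ell<\ell^*}\Big(\frac1{h_\ell}-\frac1{h_{\ell+1}}\Big)\le\frac1{2\Delta_1}.$$
Substituting these bounds and the values of $b_\ell$ into (9),
$$\Big(1-\frac\eta{\sigma^2}\Big)\mathbb ES\le\phi(\Delta_1)\log\frac1\varepsilon+(\log B+C)\sum_{\ell=1}^Lf_\ell+\frac C{\Delta_1}\Big(\frac1\eta+\log\Big(1+\Big|\log\frac\gamma{\Delta_1}\Big|\Big)\Big). \tag{10}$$
The last term includes the level-zero contribution $(\log B+C)f_0$, because $\log B\le1+1/\eta$.

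**Averaging over the shift.** Put $\phi_j=\phi(\Delta_j)$ for $j<k^*$, and $\phi_j=0$ otherwise. The running mean $\bar\phi(i)=i^{-1}\sum_{j\le i}\phi_j$ is non-increasing. The distance $j_\ell$ is uniform on $\{1,\dots,B^\ell\}$, so $\mathbb E_Uf_\ell=\bar\phi(B^\ell)$. Since $\sum_{i\ge j}1/(i(i+1))=1/j$,
$$\sum_{j\ge1}\frac{\phi_j}j=\sum_{i\ge1}\frac{\bar\phi(i)}{i+1}\ge\sum_{\ell=1}^L\bar\phi(B^\ell)\sum_{B^{\ell-1}\le i<B^\ell}\frac1{i+1}\ge\log\frac B2\,\sum_{\ell=1}^L\mathbb E_Uf_\ell.$$
Finally, $(\log B+C)/\log(B/2)\le1+C\eta$ and $(1-\eta/\sigma^2)^{-1}\le1+2\eta/\sigma^2$. Averaging (10) proves Theorem 2. ∎

## G Proof of Theorem 3

The first patient receives a safe dose. Patient $t+1\le n_1$ receives an unsafe dose only if $\hat M_t>M$. Later patients do so only if $\hat M>M$. By Lemma 1 and $n\le5n_1$, the expected number of unsafe allocations is at most
$$\sum_{t\ge1}e^{-2t\Gamma_{M+1}^2}+5n_1e^{-2n_1\Gamma_{M+1}^2}\le\Big(\frac12+\frac5{2e}\Big)\frac1{\Gamma_{M+1}^2}\le\frac2{\Gamma_{M+1}^2}.$$

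Except with probability $ne^{-2\kappa n\Gamma_{M+1}^2/5}$, we have $\hat M_t\le M$ for all $t\in[\kappa n/5,n_1]$. In that case at most $\kappa n/5$ allocations are unsafe, so $\sum_tp_{I(t)}(a^*)\le n\theta-4\kappa n/5$. By Azuma–Hoeffding, $\sum_t(Y_t-p_{I(t)}(a^*))$ exceeds $4\kappa n/5$ with probability at most $e^{-\kappa^2n}$. ∎

## H Proofs of Theorem 4 and Corollary 3

**Theorem 4.** Let $r=\Phi_\varepsilon(g)/\phi(g_1)$. Since $r\to\infty$, Theorem 1 gives the lower bound.

For the upper bound, put $\varepsilon'=\varepsilon/r$. With probability $\varepsilon-\varepsilon'$, give dose $J+1$ to everyone and recommend it. This incurs no regret. Otherwise run Guarded Descent with error level $\varepsilon'$ and $\gamma=g_1$. Let $\eta\to0$ slowly enough that $\eta r\to\infty$ and $e^{1/\eta}=o(ng_1^2/\Lambda^2)$.

Since $r\le\Lambda$, replacing $\varepsilon$ by $\varepsilon'$ at most doubles $\Lambda$. On $\mathcal Q(g)$ we have $\Delta_1\ge g_1$ and $\Gamma=\Gamma_{k^*}\ge\Gamma_{J+1}$. Hence (2) eventually holds throughout the class, and the total error is at most $\varepsilon$. Moreover,
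$$\Phi_{\varepsilon'}(\Delta)\le\Phi_\varepsilon(g)+\phi(g_1)\log r,\qquad \frac{\log(1+\log(\Delta_1/g_1))}{\Delta_1}\le\frac1{g_1}.$$
The remainder in Theorem 2 is therefore $O(1/(\eta g_1))$. This is $o(\Phi_\varepsilon(g))$, because $\Phi_\varepsilon(g)\ge r\sigma^2/g_1$ by (3). The regret is thus at most $(1-\varepsilon+\varepsilon')(1+o(1))\Phi_\varepsilon(g)$, uniformly over the class. ∎

**Corollary 3.** Here $B\le2\Lambda$, so (2) holds for large $n$. The remainder in Theorem 2 is $O(\log\log n/\Delta_1)$, while $\Phi_\varepsilon(\Delta)\ge c\sigma^2\log n/\Delta_1$. With Corollary 2, this proves the upper bounds.

For the lower bound on a fixed instance, raise $q_{k^*-1}$ to $q^*$. The curve remains non-decreasing, and its optimal dose becomes $k^*-1$. Apply (5) and (6) to the event $\{\hat k=k^*\}$. Any design with error $O(n^{-c})$ on both curves satisfies
$$\mathbb E[N_{k^*-1}]\,\mathrm{kl}(q^*-\Delta_1,q^*)\ge(c-o(1))\log n.$$
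Multiplying by $\phi(\Delta_1)$ gives $\liminf R(n)/\log n\ge c\,\phi(\Delta_1)$. ∎
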